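# Why Trolls Are Special: A Trichotomy for Active Link Classification in Signed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the prediction of link signs in a known directed network with $n$ nodes and $m$ edges, using $Q$ label queries. The bias is a *node-feature model*: the sign of $i\to j$ is a fixed function of a hidden feature of $i$ and a hidden feature of $j$. We show that every such model falls into one of three classes. Consider the worst network and the worst labeling that fits the model, with $n\,\mathrm{polylog}\,n\le Q\le m/100$. Product models allow prediction without mistakes. The remaining models that consist of finitely many trollness rules, one per pair of node groups, give $\tilde\Theta(n^2/Q)$ mistakes with adaptive queries and $\tilde\Theta(nm/Q)$ with non-adaptive ones. Every other model forces $\Omega(nm/Q)$ mistakes even with adaptive queries.

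The main ingredient is an algorithm for arbitrary labelings. For any model with $D$-bit features and star number $s$, it makes at most $(1+\varepsilon)\Psi+\Lambda n^2/Q$ expected mistakes once $Q\ge\Lambda n$. Here $\Psi$ is the error of the best features and $\Lambda=O(s^2D\varepsilon^{-5}\log^{10}n)$. Our bounds concern queries, and the algorithm takes exponential time.

## 1 Introduction

Members of online communities endorse, distrust and vote against one another. The topology of the resulting signed networks is usually much easier to observe than the signs. Link classification asks for a prediction of all the signs from a few observed ones. In the active setting, the learner chooses which ones to observe.

Prediction needs a bias, and most biases attach hidden features to the nodes. Balance theory assigns each user to a camp, and low-rank methods assign each user a vector. Le Falher and Vitale [14] proposed the *trollness* $t(i)$ of the source of an edge and the *unpleasantness* $u(j)$ of its target. Using either feature alone, they proved that one query per node yields, in expectation, at most twice the mistakes of the best rule of that kind. Their most accurate predictor thresholds $t(i)+u(j)$, and they gave no worst-case analysis of it. Their experiments also suggest that selecting the training edges is better than sampling them uniformly.

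This raises a question about the bias itself: **for which node-feature models does the selection of queries help, and by how much?** The natural benchmark is uniform sampling, which makes $\tilde O(nm/Q)$ mistakes on labelings described by $\tilde O(n)$ bits.

In this work we classify all models of binary signs, in the worst case over networks. The table gives the optimal expected number of mistakes for a fixed model, for labelings that fit it, and for $n\,\mathrm{polylog}\,n\le Q\le m/100$.

| Model | Non-adaptive | Adaptive |
|---|---|---|
| Product of a source sign and a target sign | $0$ | $0$ |
| Any other *troll-like* model | $\tilde\Theta(nm/Q)$ | $\tilde\Theta(n^2/Q)$ |
| Any remaining model | $\Omega(nm/Q)$ | $\Omega(nm/Q)$ |

A model is troll-like if the nodes can be split into a bounded number of groups so that, between any two groups, the sign is a threshold of a trollness score plus an unpleasantness score. These are therefore exactly the models for which the dependence on $m$ can be removed. The boundary is easy to cross: requiring two troll rules to hold at once already gives a model in the last row.

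The main work is the adaptive upper bound. It needs no assumption on the network or on the labels, and it applies to any label set. We show that most of the mistakes that some choice of features could correct are either found by local exploration or covered by a few *containers*, which are small edge sets with short descriptions. This lets the learner halve the set of edges under consideration at little cost.

## 2 Related Work

Active link classification was studied by Cesa-Bianchi et al. [6, 7] under biases derived from balance theory. Weak balance and low rank were used by Chiang et al. [8]. The troll features of [14] were analysed further in [15], under a generative model and, one feature at a time, in the online setting. Each of these works fixes its bias in advance.

The closest results concern *generalized sorting* [11], where the edges of a graph are oriented by a hidden total order. This is a noise-free instance of the troll model. Khanna, Putterman and Song [12] recently showed that $O(n\log^4n)$ queries suffice to predict all orientations with $O(n\log n)$ expected mistakes. Daliri and Mackey [9] and Behnezhad and Ferrante [4] then reduced the number of queries to $O(n\log n)$, the latter in polynomial time. For noise-free orders their bounds are sharper than ours.

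Our algorithm shares its outline with these works. They too split nodes to bound degrees, explore the columns hit by sampled mistakes, cover the mistakes by a small set with a short description, and recurse. Their covers rely on transitivity and on correct answers. Our contribution is a cover for arbitrary models and arbitrary labels, together with the classification that it yields. Guarantees with a factor $1+\varepsilon$ were obtained for ranking and clustering on complete graphs in [1, 2].

The *star number* is due to Hanneke and Yang [10], and our two uses of it adapt their bounds on disagreement regions. Their theorems do not directly give a gain here. On a complete bipartite graph, the class of all troll labelings has star number $m$, whereas the troll model itself has star number $2$.

Covering sparse sets by containers goes back to Kleitman and Winston [13]. The boundary between the first two rows of the table also appears in the sparsification of binary constraints [5]. Finally, we use a structure theorem of Atminas [3] to identify the models of finite star number.

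## 3 Preliminaries and basic notation

Let $G(V,E)$ be a directed graph without parallel edges, with at most $n\ge2$ nodes and at most $m\le n^2$ edges. A labeling $y:E\to\Sigma$, with $|\Sigma|\ge2$, is fixed before learning starts. For a prediction $g:E\to\Sigma$, we write $\mathrm{err}(g)$ for the number of edges where $g\ne y$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log n$.

A learner knows $G$, may use randomness, queries at most $Q$ labels, and outputs a prediction. A *non-adaptive* learner, as in [14], selects all its queries before seeing any label. An *adaptive* learner may use earlier answers. Since observed labels can be copied, it makes no difference whether mistakes on queried edges are counted.

A **model** is a function $f:\mathcal X\times\mathcal Z\to\Sigma$. It is a *sign model* if $\Sigma=\{-1,+1\}$. It has *$D$-bit features*, where $D\ge1$, if $|\mathcal X|,|\mathcal Z|\le2^D$. A labeling $h$ is *regular* for $f$ if there are features $x_i\in\mathcal X$ and $z_j\in\mathcal Z$ with $h(i\to j)=f(x_i,z_j)$ on every edge. We define
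$$\Psi_f(y)=\min\{\mathrm{err}(h): h\text{ is regular for }f\}.$$

A *star* of size $q$ consists of features $x_1,\dots,x_q$ and $z_1,\dots,z_q$, and labels $c_1,\dots,c_q$, that satisfy one of the following conditions for all $i,j\le q$:
$$f(x_i,z_j)=c_j\iff i\ne j\qquad\text{(row star)},$$
$$f(x_i,z_j)=c_i\iff i\ne j\qquad\text{(column star)}.$$
The **star number** $s(f)$ is the supremum of the sizes of the stars of $f$.

## 4 Link classification using node features

### 4.1 Troll-like models

A sign model is a *product model* if $f(x,z)=\phi(x)\phi'(z)$ for some sign-valued functions $\phi,\phi'$. This covers two-camp balance and both one-feature rules of [14].

In the *$k$-group troll model* $f_k$, a source feature is a group $\pi\le k$ together with real scores $t_1,\dots,t_k$. A target feature is a group $\pi'\le k$ together with real scores $u_1,\dots,u_k$. The label is
$$+1\quad\text{if and only if}\quad t_{\pi'}+u_\pi<0 .$$
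Thus $f_1$ is the two-feature rule of [14], with the threshold absorbed into the scores.

A sign model $f$ is **troll-like** if, for some $k$, every finite matrix $(f(x_i,z_j))_{i,j}$ is also a matrix of $f_k$. Product models are troll-like with $k=2$.

**Fact 1.** *A sign model is troll-like if and only if its star number is finite. Moreover, $s(f_k)\le2k^2$. On graphs with $n$ nodes, $f_k$ can be restricted to $O(k\log n)$-bit features without changing its regular labelings.*

All proofs are in Appendix A.

### 4.2 Containers

Fix a model with $D$-bit features and star number $s$, a prediction $g$, and a nonempty set $F\subseteq E$. Let $d=\lceil|F|/n\rceil$.

Split the outgoing $F$-edges of each node into as few blocks of size at most $d$ as possible, and call these blocks *rows*. Split the ingoing edges into *columns* in the same way. There are at most $n+|F|/d\le2n$ rows and at most $2n$ columns. Each edge of $F$ is identified with the pair $(a,b)$ formed by its row and its column. Rows and columns inherit the features of their nodes.

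Given an integer $r\ge1$, a *guess* is a list $\sigma=((p_1,\zeta_1),\dots,(p_r,\zeta_r))$ of columns $p_j$ and features $\zeta_j\in\mathcal Z$. For a row $a$, a column $b$ and a feature $z\in\mathcal Z$, define
$$\mathcal X_\sigma(a)=\{x\in\mathcal X: f(x,\zeta_j)=g(a,p_j)\text{ whenever }(a,p_j)\in F\},$$
$$\Phi_\sigma(b,z)=\{(a,b)\in F: f(x,z)\ne g(a,b)\text{ for some }x\in\mathcal X_\sigma(a)\}.$$
So $\Phi_\sigma(b,z)$ is the part of column $b$ that could contradict $g$ if $b$ had feature $z$. The **container** of $\sigma$ is
$$C_\sigma=\bigcup\{\Phi_\sigma(b,z): |\Phi_\sigma(b,z)|\le\ell\},\qquad \ell=8ns/r,$$
where the union runs over all columns $b$ and all features $z$. There are at most $(2n2^D)^r$ containers, and computing them requires no queries.

### 4.3 Active learning algorithm

An *$(\alpha,L)$-sample of $F$ for $N$ sets* queries each edge of $F$ independently with probability
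$$\rho=\min\Big\{1,\ \frac{3\ln(2Nn^{10})}{\alpha^2L}\Big\}.$$
If $S$ is the sampled set, the size of any $X\subseteq F$ is estimated by $|X\cap S|/\rho$. All samples use fresh randomness.

Given $\varepsilon\in(0,1]$, set
$$J=\lceil2\log_2n\rceil,\qquad\gamma=\frac{\varepsilon}{16(J+1)},\qquad\beta=\frac{\gamma}{1+\ln n},$$
$$T=\lceil5/\beta\rceil,\qquad\lambda=3\ln(2n^{12}),\qquad K=\frac{2^{22}\lambda Ts^2}{\beta^2}.$$
An edge is *wrong* if the current prediction $g$ differs from $y$ on it. The parameter $M$ below is a presumed upper bound on both $\mathrm{err}(g)$ and $\Psi_f(y)$.

**Shrink$(F,g,M)$.** Form the rows, columns and containers of $F$, using
$$r=\Big\lceil\frac{64Ts^2n^2}{|F|}\Big\rceil,\qquad\theta=\frac{\beta^2M}{8r},\qquad R=\frac{48\lambda r}{\beta^2},\qquad L=\frac{|F|}{8Rd}.$$

1. Take a $(\frac14,L)$-sample of $F$ for $n^2$ sets. *Keep* every column whose estimated number of wrong edges exceeds $L/2$. Let $F_1$ be the set of edges not kept.
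2. Take a $(\frac12,\theta)$-sample of $F_1$ for $n^2$ sets. Query in full each column in which this sample finds a wrong edge. Keep every row that has a wrong edge in one of these columns.
3. Repeat $T$ times: take a $(\frac18,\beta M)$-sample of $F$ for $(2n2^D)^r+1$ sets, and keep a container with the largest estimated number of wrong edges not yet kept.

Return the set of kept edges.

**Refine$(g,M)$.** Start from $F=E$. While $|F|>KM+n$, replace $F$ by Shrink$(F,g,M)$. Then take a $(\gamma/3,M)$-sample of $F$ for $2^{2nD}+1$ sets, and let $\widehat h$ be a regular labeling with the fewest mistakes on this sample. Return the prediction that equals $\widehat h$ on $F$ and $g$ elsewhere.

A call to Refine is abandoned, and returns $g$, if Shrink fails to halve $F$ or if the query bound of Lemma 6 would be exceeded.

**ALCstar.** If $Q\ge|E|$, query every edge. Otherwise let $\mu=\Lambda n^2/Q$, with $\Lambda$ as in Theorem 2, and let $g_0$ be arbitrary.

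1. For $j=0,1,\dots$, put $M_j=n^2/2^j$ and $g_{j+1}=\text{Refine}(g_j,M_j)$. Stop after the first call with $M_j\le\mu$.
2. Take an $(\varepsilon/16,\mu)$-sample of $E$ for $J+3$ sets, truncated if it would exceed the budget. Output the $g_j$ with the fewest mistakes on this sample.

## 5 Link classification analysis

### 5.1 Complexity measures

The quantity $\Psi_f(y)$ measures the irregularity of the labeling, and it is not given to the learner. For the troll model we write $\Psi_{t,u}=\Psi_{f_1}$. This is at most the error of the two-feature rule of [14] for any threshold, and at most each of their one-feature measures $\Psi_{\rm out}$ and $\Psi_{\rm in}$.

The difficulty of the model is measured by
$$\mathcal M_f(n,m,Q)=\max_G\ \inf_{\text{learner}}\ \max_{y\text{ regular}}\ \mathbb E[\text{mistakes}],$$
where $G$ has at most $n$ nodes and $m$ edges, and the learner is adaptive with budget $Q$. We write $\mathcal M_f^{\rm na}$ when learners must be non-adaptive.

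### 5.2 Active setting

We begin with the lower bounds.

**Theorem 1.** *Let $2n\le Q\le m/100$ and $m\le n^2$.*

*(a) If $s(f)\ge25Q/n$, then $\mathcal M_f\ge nm/(700Q)$.*

*(b) If $f$ is a sign model and not a product model, then $\mathcal M_f\ge n^2/(700Q)$ and $\mathcal M_f^{\rm na}\ge nm/(700Q)$.*

Part (b) shows that the purely multiplicative guarantees of [14] cannot extend to $\Psi_{t,u}$. An additive term of order $n^2/Q$ is needed even when $\Psi_{t,u}=0$. Our main upper bound shows that, up to the factor $\Lambda$, this term also suffices.

**Theorem 2.** *There is an absolute constant $A$ with the following property. Let $f$ be a model over any label set, with $D$-bit features and star number $s$. Let $\varepsilon\in(0,1]$ and*
$$\Lambda=A\,s^2D\,\varepsilon^{-5}\log^{10}n.$$
*For every graph, every labeling $y$ and every budget $Q\ge\Lambda n$, ALCstar makes at most $Q$ queries and outputs a prediction $\widehat y$ with*
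$$\mathbb E\,\mathrm{err}(\widehat y)\le(1+\varepsilon)\Psi_f(y)+\frac{\Lambda n^2}{Q}.$$

Theorems 1(a) and 2 show that the star number governs a transition. With between $2$ and $s/25$ queries per node, the rate $nm/Q$ cannot be beaten. With $\tilde O(s^2D)$ queries per node, the dependence on $m$ disappears.

The other standard biases also have small parameters. With $k$ camps we have $s\le k$, because a star has distinct features on one side. For inner products in $\mathbb F_p^k$ we have $s\le k+1$, because subtracting the labels $c_i$ turns a star into a nonsingular diagonal matrix of rank at most $k+1$.

If $f$ is troll-like with $k$ groups, then $\Psi_{f_k}\le\Psi_f$. Running ALCstar on $f_k$ and applying Fact 1 gives the following.

**Corollary 1.** *For every troll-like model with $k$ groups, even one with infinite feature sets, the guarantee of Theorem 2 holds with $\Lambda=O(k^5\varepsilon^{-5}\log^{11}n)$. The learner needs to know only $k$.*

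In particular, taking $k=\lceil\log n\rceil$ gives a single learner, with $\Lambda=O(\varepsilon^{-5}\log^{16}n)$, that competes with each fixed troll-like model for all large $n$.

We can now state the classification.

**Theorem 3.** *For every sign model $f$ there is a constant $A_f$ such that the following holds whenever $A_f\,n\log^{11}n\le Q\le m/100$ and $m\le n^2$.*

1. *If $f$ is a product model, then $\mathcal M_f=\mathcal M_f^{\rm na}=0$.*
2. *If $f$ is troll-like and not a product model, then*
$$\frac{n^2}{700Q}\le\mathcal M_f\le\frac{A_f\,n^2\log^{11}n}{Q},\qquad\frac{nm}{700Q}\le\mathcal M_f^{\rm na}\le\frac{A_f\,nm\log n}{Q}.$$
3. *If $f$ is not troll-like, then $\mathcal M^{\rm na}_f\ge\mathcal M_f\ge nm/(700Q)$. If in addition $f$ has at most $2^{O(n\log n)}$ regular labelings on each graph with $n$ nodes, then uniform sampling attains this bound up to a factor $O(\log n)$.*

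The third class contains weak balance with an unbounded number of camps, since equality has arbitrarily large stars. It also contains the conjunction of two troll rules: for integers $x$ and $z$, the conditions $x-z-\frac12<0$ and $z-x-\frac12<0$ together express equality. Both models have $2^{O(n\log n)}$ regular labelings. For them, selecting the queries gains at most a logarithmic factor in the worst case.

## 6 Conclusion

We classified the node-feature models of binary signs by their worst-case behaviour under active learning. The troll-like models are exactly those whose mistakes can be made independent of the number of edges. For these models, adaptive queries also come within a factor $1+\varepsilon$ of the best features on arbitrary labelings, up to a nearly optimal additive term.

Several questions remain. ALCstar searches exponentially large families, and we do not know whether polynomial time suffices for every troll-like model. The transition in the number of queries per node is located only between $s$ and $\tilde O(s^2D)$. Finally, Theorem 2 allows any label set, but Fact 1 and Theorem 3 are limited to signs.

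## References

[1] N. Ailon. An active learning algorithm for ranking from pairwise preferences with an almost optimal query complexity. *JMLR* 13, 2012.

[2] N. Ailon, R. Begleiter and E. Ezra. Active learning using smooth relative regret approximations with applications. *JMLR* 15, 2014.

[3] A. Atminas. Classes of graphs without star forests and related graphs. arXiv:1711.01483, 2017.

[4] S. Behnezhad and S. Ferrante. Optimal generalized sorting in polynomial time. arXiv:2612.27929, 2026.

[5] S. Butti and S. Živný. Sparsification of binary CSPs. *SIAM J. Discrete Math.* 34, 2020.

[6] N. Cesa-Bianchi, C. Gentile, F. Vitale and G. Zappella. A correlation clustering approach to link classification in signed networks. *COLT*, 2012.

[7] N. Cesa-Bianchi, C. Gentile, F. Vitale and G. Zappella. A linear time active learning algorithm for link classification. *NIPS*, 2012.

[8] K.-Y. Chiang, C.-J. Hsieh, N. Natarajan, I. Dhillon and A. Tewari. Prediction and clustering in signed networks: a local to global perspective. *JMLR* 15, 2014.

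[9] M. Daliri and L. Mackey. Optimal generalized sorting. arXiv:2612.06291, 2026.

[10] S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR* 16, 2015.

[11] Z. Huang, S. Kannan and S. Khanna. Algorithms for the generalized sorting problem. *FOCS*, 2011.

[12] Khanna, Putterman and Song. Preprint on generalized sorting, 2026. Cited as described in [4, 9].

[13] D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Math.* 41, 1982.

[14] G. Le Falher and F. Vitale. Even trolls are useful: efficient link classification in signed networks. arXiv:1602.08986, 2016.

[15] G. Le Falher, N. Cesa-Bianchi, C. Gentile and F. Vitale. On the troll-trust model for edge sign prediction in social networks. *AISTATS*, 2017.

## A Proofs

### Proof of Fact 1

Suppose that $f_k$ has a star of size greater than $2k^2$. Then two indices $i\ne j$ have the same source group, the same target group and the same label $c$. Their $2\times2$ submatrix has $-c$ on one diagonal and $c$ on the other. The scores $t+u$ have the same sum along the two diagonals. But one diagonal has two negative scores and the other has two nonnegative ones, a contradiction. Hence $s(f_k)\le2k^2$, and troll-like models have finite star number.

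For the converse we use the following result.

> **Theorem (Atminas [3, Theorem 2.1]).** For every $q$ there is a $k$ with this property. If a finite bipartite graph contains neither an induced matching with $q$ edges nor the bipartite complement of one, then each side can be split into at most $k$ parts so that no two parts from opposite sides contain an induced matching with two edges.

Let $s(f)$ be finite, and view the $+1$ entries of a finite matrix of $f$ as a bipartite graph. Induced matchings and their bipartite complements are stars, so the theorem applies with $q=s(f)+1$.

Within each resulting block, the neighbourhoods of the rows are nested. Give a row the score $t=-(\text{its degree in the block})$. Give a column the score $u=e-\frac12$, where $e$ is the smallest such degree among its neighbours, or a larger number than all degrees if it has none. Then $t+u<0$ holds exactly on the $+1$ entries. So $f$ is troll-like.

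Finally, for each pair of groups, only the relative order of at most $2n$ numbers $t$ and $-u$ matters. Replacing these numbers by their ranks leaves at most $k(2n)^k$ features on each side. ∎

### Proof of Theorem 1

**Lemma 1.** *Suppose that $E$ is partitioned into $N$ zones, and each zone into $q\ge4$ cells of $c$ edges. Let $y^0$ be a labeling. Suppose that for every choice of one cell per zone there is a regular labeling that differs from $y^0$ exactly on the chosen cells, and whose labels in a zone depend only on the choice made there. If $Q\le Nq/8$, then every learner makes at least $Nc/2$ expected mistakes on some regular labeling.*

*Proof.* Choose the cells independently and uniformly, and fix the learner's randomness. Call a zone *open* while no query has hit its chosen cell and fewer than $q/2$ of its cells have been queried. Given the answers so far, the chosen cell of an open zone is uniform among its more than $q/2$ unqueried cells.

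A query in an open zone therefore hits the chosen cell with probability at most $2/q$. So in expectation at most $2Q/q$ zones are closed by a hit. At most $2Q/q$ zones have $q/2$ or more queried cells. Hence at least $N/2$ zones remain open in expectation.

Consider an open zone with $q'\ge2$ unqueried cells. Each edge in these cells differs from $y^0$ with probability $1/q'\le1/2$, so any prediction for it is wrong with probability at least $1/q'$. The zone thus contributes at least $c$ expected mistakes. ∎

Put $N=\lfloor n/2\rfloor\ge n/3$ and $q=\lceil8Q/N\rceil$, so that $4\le q\le25Q/n$. Put $c=\lfloor m/(2nq)\rfloor$. Since $m/(2nq)\ge m/(50Q)\ge2$, we have $c\ge m/(100Q)$. Let $G_0$ be the complete bipartite graph from $N$ sources to $q$ groups of $c$ targets each. It has at most $n$ nodes and at most $m$ edges.

**Part (a).** The model has a star of size $q$. Assume that it is a row star; otherwise reverse the edges of $G_0$. Give the feature $z_j$ to every target in group $j$, and let $y^0=c_j$ on the edges entering that group. A zone is the set of edges leaving a source, and its cells correspond to the groups. Giving the feature $x_j$ to a source changes exactly its $j$-th cell. Lemma 1 gives at least $Nc/2\ge nm/(600Q)$ mistakes.

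**Part (b).** If the entries of every $2\times2$ submatrix had product $+1$, then
$$f(x,z)=f(x,z_0)f(x_0,z)f(x_0,z_0)$$
for any fixed $x_0,z_0$, and $f$ would be a product model. So there are features with
$$f(x_0,z_0)=f(x_1,z_0)=f(x_0,z_1)\ne f(x_1,z_1).$$

For the adaptive bound, let $\tau=\lceil32Q/n\rceil\le33Q/n\le n/2$. Take as zones $N'=\lfloor n/(2\tau)\rfloor\ge n/(4\tau)$ disjoint copies of $K_{\tau,\tau}$, with single edges as cells. This graph has at most $n$ nodes and at most $17Q\le m$ edges, and $N'\tau^2\ge8Q$. Give $x_1$ and $z_1$ to the endpoints of each chosen edge, and $x_0$ or $z_0$ to all other nodes. Lemma 1 gives at least $N'/2\ge n^2/(264Q)$ mistakes.

For the non-adaptive bound, use $G_0$. Give $z_1$ to one uniformly random group and $z_0$ to the others. Give each source $x_0$ or $x_1$ by an independent fair coin. In expectation, at most $Q/q\le N/8$ sources have a queried edge into the chosen group. For every other source, the labels of its $c$ edges into that group are determined by a coin that is independent of the answers. The expected number of mistakes is therefore at least $7Nc/16\ge nm/(700Q)$. ∎

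### Proof of Theorem 2

We may assume that $Q<|E|$. Then $\Lambda<n$, so $n$ is large when $A$ is, and $1\le\mu\le n$. Write $\Psi=\Psi_f(y)$, and fix a regular labeling $h^*$ with $\mathrm{err}(h^*)=\Psi$.

**Lemma 2.** *Fix at most $N$ subsets of $F$, and let $0<\alpha\le1$. With probability at least $1-n^{-10}$, an $(\alpha,L)$-sample of $F$ for $N$ sets estimates the size of each such subset $X$ to within $\alpha\max\{|X|,L\}$.*

*Proof.* If $\rho=1$, the estimates are exact. Otherwise, by the Chernoff bound, a binomial variable with mean at most $\nu$ deviates from its mean by more than $\alpha\nu$ with probability at most $2e^{-\alpha^2\nu/3}$. Take $\nu=\rho\max\{|X|,L\}$ and apply a union bound. ∎

We call such a sample *accurate*. The sets to which we apply the lemma are determined by $y$ and by the history before the sample. We always include the sampled set $F$ itself, so an accurate sample makes at most $2\rho\max\{|F|,L\}$ queries.

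The algorithm takes $O(TJ^2)\le\Lambda\le n$ samples. Hence all of them are accurate with probability at least $1-n^{-9}$, and we work on this event.

The next two lemmas use column stars and row stars, respectively.

**Lemma 3.** *Every container has at most $16s^2n^2/r$ edges.*

*Proof.* Fix a column $b$. Among the sets $\Phi_\sigma(b,z)$ of size at most $\ell$, take a minimal subfamily $\Phi_\sigma(b,z_1),\dots,\Phi_\sigma(b,z_q)$ with the same union. By minimality, the $i$-th set has an edge $(a_i,b)$ that belongs to none of the others.

Choose $x_i\in\mathcal X_\sigma(a_i)$ with $f(x_i,z_i)\ne g(a_i,b)$. For $j\ne i$ we have $(a_i,b)\notin\Phi_\sigma(b,z_j)$, so $f(x_i,z_j)=g(a_i,b)$. This is a column star, and so $q\le s$. Summing over at most $2n$ columns gives $|C_\sigma|\le2ns\ell=16s^2n^2/r$. ∎

**Lemma 4.** *Let $\Delta=\{e\in F:h^*(e)\ne g(e)\}$, and suppose that $|\Delta|\le2M$. Let $B$ be a nonempty set of columns, and let $I^*\subseteq\Delta$ consist of exactly $\kappa\ge1$ edges from each column of $B$. Suppose that every row contains at most $|I^*|^2/(8Mr\kappa)$ edges of $I^*$. Then some container includes at least half of $I^*$.*

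*Proof.* Let $x_a$ and $z_b$ denote the features of $h^*$. Draw $p_0,p_1,\dots,p_r$ independently and uniformly from $B$, and let
$$\sigma=((p_1,z_{p_1}),\dots,(p_r,z_{p_r})).$$
Call a row $a$ *spoiled* if $(a,p_j)\in\Delta$ for some $j\ge1$. Call a column $b\in B$ *wide* if $|\Phi_\sigma(b,z_b)|>\ell$.

If $a$ is not spoiled, then $x_a\in\mathcal X_\sigma(a)$. Each edge $(a,b)\in I^*$ in such a row lies in $\Phi_\sigma(b,z_b)$, and so lies in $C_\sigma$ unless $b$ is wide. It remains to count the edges of $I^*$ in spoiled rows and in wide columns.

A row with $\delta_a$ edges of $\Delta$ is spoiled with probability at most $r\delta_a/|B|$. Since $|I^*|=\kappa|B|$, the expected number of edges of $I^*$ in spoiled rows is at most
$$\frac{|I^*|^2}{8Mr\kappa}\cdot\frac{r\,|\Delta|}{|B|}\le\frac{|I^*|}{4}.$$

Now fix a row $a$. Call an index $i\in\{0,\dots,r\}$ *critical* if $(a,p_i)\in F$ and some $x\in\mathcal X$ satisfies both of the following:

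- $f(x,z_{p_i})\ne g(a,p_i)$;
- $f(x,z_{p_j})=g(a,p_j)$ for all $j\ne i$ with $(a,p_j)\in F$.

The critical indices and their witnesses $x$ form a row star, so there are at most $s$ of them. By symmetry, index $0$ is critical with probability at most $s/(r+1)$. This event is exactly $(a,p_0)\in\Phi_\sigma(p_0,z_{p_0})$.

Summing over the rows gives
$$\mathbb E\,|\Phi_\sigma(p_0,z_{p_0})|\le\frac{2ns}{r}=\frac{\ell}{4}.$$
By Markov's inequality, $p_0$ is wide with probability at most $1/4$. All columns of $B$ contain the same number of edges of $I^*$, so wide columns contain at most $|I^*|/4$ of them in expectation.

Hence $\mathbb E\,|I^*\cap C_\sigma|\ge|I^*|/2$, and some guess attains this value. ∎

Call an edge *fixable* if $g$ is wrong on it and $h^*$ is right.

**Lemma 5.** *Suppose that $\mathrm{err}(g)\le M$, $\Psi\le M$ and $|F|>KM+n$. Then Shrink keeps at most $|F|/2$ edges, and at most $\gamma M$ fixable edges of $F$ are not kept. The number of queries is*
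$$O\Big(\frac{s^2}{\beta^3}\Big(\lambda^2n+\frac{(D+\lambda)n^2}{M}\Big)\Big).$$

*Proof.* Since $n<|F|\le n^2$, we have $d\le2|F|/n$ and $r\le65Ts^2n^2/|F|$. Let $w_b$ be the number of wrong edges in column $b$.

*Step 1.* Apply Lemma 2 to the set of wrong edges of each column. Every column with $w_b\ge L$ is kept, and every kept column has $w_b>L/4$. The number of edges kept is therefore at most
$$\frac{4Md}{L}=\frac{32RMd^2}{|F|}\le\frac{128RM|F|}{n^2}\le\frac{KM}{8}\le\frac{|F|}{8}.$$

*Step 2.* For a row $a$, let $X_a$ be the set of all wrong edges in the columns $b$ for which $(a,b)$ is a wrong edge of $F_1$. Apply Lemma 2 to the sets $X_a$ and to the set of all wrong edges of $F_1$.

Since $\theta\le M$, the sample contains at most $\frac32M\cdot4\lambda/\theta=R$ wrong edges. So at most $R$ columns are queried in full, and each has fewer than $L$ wrong edges. This step therefore keeps at most $RL$ rows, which contain at most $RLd=|F|/8$ edges.

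If $|X_a|\ge\theta$, then the sample meets $X_a$, and row $a$ is kept. Hence every row $a$ that is not kept in this step satisfies
$$\sum_{b:\ (a,b)\in F_1\text{ is wrong}}w_b<\theta.\tag{1}$$

*Step 3.* By Lemma 3, the $T$ containers have at most $16Ts^2n^2/r\le|F|/4$ edges in total. Together with the first two steps, this proves the bound $|F|/2$.

*Fixable edges.* Suppose that more than $\gamma M$ fixable edges of $F$ are never kept. Let $B_\kappa$ be the set of columns that contain at least $\kappa$ of them. Then
$$\sum_{\kappa=1}^n|B_\kappa|>\gamma M\ge\sum_{\kappa=1}^n\frac{\beta M}{\kappa},$$
so $\kappa|B_\kappa|\ge\beta M$ for some $\kappa$. Form $I^*$ by taking exactly $\kappa$ of these edges from each column of $B_\kappa$. Thus $|I^*|\ge\beta M$.

Each column of $B_\kappa$ has $w_b\ge\kappa$. By (1), the number of edges of $I^*$ in any row is less than
$$\frac{\theta}{\kappa}=\frac{\beta^2M}{8r\kappa}\le\frac{|I^*|^2}{8Mr\kappa}.$$
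Also, $I^*\subseteq\Delta$ and $|\Delta|\le\mathrm{err}(g)+\Psi\le2M$. Lemma 4 therefore gives a container with at least $\beta M/2$ wrong edges that are never kept.

In each round of Step 3, apply Lemma 2 to the sets of wrong edges not yet kept in each container. The container just found has an estimate of at least $3\beta M/8$, and so does the selected container. The selected container thus has at least $\beta M/4$ wrong edges not yet kept. Over $T$ rounds this gives at least $5M/4$ distinct wrong edges, contradicting $\mathrm{err}(g)\le M$.

*Queries.* Each of the scales $L$, $\theta$ and $\beta M$ is at most $|F|$. The sample of Step 1 costs $O(\lambda|F|/L)=O(\lambda Rd)$. The full columns of Step 2 cost at most $Rd$, and $Rd=O(\lambda s^2n/\beta^3)$. The sample of Step 2 costs
$$O\Big(\frac{\lambda|F|}{\theta}\Big)=O\Big(\frac{\lambda s^2n^2}{\beta^3M}\Big).$$
Step 3 costs
$$O\Big(\frac{Tr(D+\lambda)|F|}{\beta M}\Big)=O\Big(\frac{s^2(D+\lambda)n^2}{\beta^3M}\Big).$$
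Adding these terms gives the claim. ∎

**Lemma 6.** *Let $M\ge1/2$, and suppose that $\mathrm{err}(g)\le M$ and $\Psi\le M$. Then Refine$(g,M)$ is not abandoned, and it returns a prediction $g'$ with $\mathrm{err}(g')\le\Psi+\varepsilon M/16$. For an absolute constant $A_0$, it makes at most*
$$A_0\,s^2D\,\varepsilon^{-5}\log^9n\,\Big(n+\frac{n^2}{M}\Big)$$
*queries.*

*Proof.* By Lemma 5 there are at most $J$ calls to Shrink, and at most $J\gamma M$ fixable edges lie outside the final set $F$. So outside $F$, the prediction $g$ makes at most $J\gamma M$ more mistakes than $h^*$.

Apply Lemma 2 to the error sets in $F$ of the at most $2^{2nD}$ regular labelings. Let $e$ and $e^*\le M$ be the numbers of mistakes of $\widehat h$ and $h^*$ in $F$. Then
$$e-\frac\gamma3\max\{e,M\}\le e^*+\frac\gamma3M.$$
This first gives $e\le2M$, and then $e\le e^*+\gamma M$. Hence
$$\mathrm{err}(g')\le\Psi+(J+1)\gamma M=\Psi+\varepsilon M/16.$$

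Since $|F|\le KM+n$, the last sample costs $O(KnD/\gamma^2)$ queries. Add $J$ times the bound of Lemma 5, and substitute
$$J,\lambda=O(\log n),\qquad\gamma^{-1}=O(\varepsilon^{-1}\log n),\qquad\beta^{-1}=O(\varepsilon^{-1}\log^2n),\qquad K=O(\lambda s^2/\beta^3).$$
This gives the stated number of queries. ∎

We now complete the proof of Theorem 2.

*Budget.* There are at most $J+1$ calls to Refine, each with $M_j>\mu/2$. By the abandonment rule, every call obeys the query bound of Lemma 6, whether or not its hypotheses hold. Since $n\le Q/\Lambda$ and $n^2/\mu=Q/\Lambda$, the calls use at most $Q/2$ queries in total when $A$ is large enough. An accurate final sample uses $O(\lambda n^2/(\varepsilon^2\mu))\le Q/2$ queries, so it is not truncated. On every run, the truncation rule enforces the budget $Q$.

*Mistakes.* Let $j^*$ be the first index with $\Psi>M_j/4$ or $M_j\le\mu$. We claim that $\mathrm{err}(g_j)\le M_j$ and $\Psi\le M_j$ for all $j\le j^*$. This holds for $j=0$. If it holds for some $j<j^*$, then $\Psi\le M_j/4\le M_{j+1}$, and Lemma 6 gives
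$$\mathrm{err}(g_{j+1})\le M_j/4+M_j/16\le M_{j+1}.$$
This proves the claim.

Since $M_{j^*}\le4\Psi+\mu$, one more application of Lemma 6 gives
$$\mathrm{err}(g_{j^*+1})\le(1+\varepsilon/4)\Psi+\mu/16.$$
Apply Lemma 2 to the error sets of the predictions $g_j$, with $\alpha=\varepsilon/16$. The output satisfies
$$\mathrm{err}(\widehat y)\le\frac{(1+\alpha)\,\mathrm{err}(g_{j^*+1})+2\alpha\mu}{1-\alpha}\le(1+\varepsilon)\Psi+\frac\mu2.$$
The event that some sample is inaccurate adds at most $n^2\cdot n^{-9}\le\mu/2$ to the expectation. Since $\mu=\Lambda n^2/Q$, the theorem follows. ∎

### Proof of Theorem 3

For a product model, form the bipartite graph with a source copy and a target copy of each node. In a regular labeling, the product of the labels around every cycle of this graph is $+1$. So the labels of a spanning forest, which has fewer than $2n$ edges, determine all the others. This proves part 1.

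The lower bounds in part 2 are Theorem 1(b). The adaptive upper bound is Corollary 1 with $\varepsilon=1$ and $\Psi_f=0$.

In part 3, Fact 1 gives $s(f)=\infty$, so Theorem 1(a) applies for every $Q$ in the stated range.

It remains to analyse uniform sampling. Suppose that $G$ has at most $H$ regular labelings. Query $Q$ independent uniform edges, and output any regular labeling consistent with the answers. A labeling with more than $(m/Q)\ln(Hn^2)$ mistakes is consistent with probability at most $1/(Hn^2)$. By a union bound, the expected number of mistakes is at most
$$\frac mQ\ln(Hn^2)+1.$$
We have $\ln H=O(n\log n)$ by Fact 1 in part 2, and by assumption in part 3. This gives the remaining upper bounds. ∎
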